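# Limits of filtering for beta-binomial models of grouped binary data with misclassified responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Misclassified grouped binary data can be corrected by applying the inverse misclassification matrix to the observed frequencies and then fitting the beta-binomial model by maximum likelihood. This filtered estimator is consistent for a fixed group size $n$. The paper determines how far this result extends when $n$ grows with the number of groups $k$, for known, fixed misclassification probabilities in $(0,1/6]$.

Let $\gamma$ be the smaller beta parameter. Below a first exponential threshold in $k$, the estimator has an explicit deterministic shift, and its error is of order $k^{-1/2}+(n\ln k)^{-\gamma/2}$. If $(\ln k)/n$ has a limit in one of two explicit intervals, the likelihood equations have no root in any given compact set, with probability tending to one. For limits outside the closures of these intervals the estimator is consistent. Thus additional data first destroy consistency and later restore it.

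For reproducing the clean-data fit over a neighbourhood of the beta law, the minimax risk is shown to be of order $k^{-1/2}+(n\ln^3k)^{-\gamma/2}$ when $\ln k\le n^{1/3}$. Up to $\ln k=n/3$, the lower and upper bounds match apart from a constant in the exponent.

## 1 Introduction

The beta-binomial model (BBM) is a standard description of repeated binary observations on heterogeneous objects. Pashkevich and Kharin (2004) showed that its classical estimators are sensitive to response misclassification. For known distortion levels, their Theorem 5 offers a simple remedy: multiply the empirical distribution of the counts by the inverse of the distortion matrix, and pass the result to the classical maximum likelihood (ML) procedure.

This filter does not use the beta assumption. For fixed group size it therefore recovers, in large samples, the fit that clean data would have given, even if the BBM is only approximate. It is natural to ask whether it remains reliable for long records, and whether any other correction can do the same job better.

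Filtering is an instance of the corrected score method (Stefanski 1989; Nakamura 1990), known in learning theory as the method of unbiased estimators (Natarajan et al. 2013). The general guarantees of van Rooyen and Williamson (2015) involve the supremum of the corrected loss. Here this is exponential in the group size $n$, so those guarantees require an exponentially large number of groups $k$.

The closest lower bounds concern noisy population recovery (Polyanskiy, Suresh and Wu 2017; De, O'Donnell and Servedio 2020). Under symmetric noise and an arbitrary law of the clean data, estimating the probability of one binary string within $t$ takes $\exp\{\Theta(n^{1/3}\ln^{2/3}(1/t))\}$ observations, until this becomes exponential in $n$. These results give no rate of decay for $\ln k=O(n^{1/3})$. Minimax theory for binomial mixtures without misclassification was developed by Vinayak et al. (2019) and Lee and Kennedy (2026).

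The filtered score is an integral of averages of random exponentials, some with alternating signs. Single averages of this type occur in the random energy model (Derrida 1991; Ben Arous, Bogachev and Molchanov 2005; Kabluchko and Klimovsky 2014) and in importance sampling (Chatterjee and Diaconis 2018). The idea of truncating at the sample extreme is taken from that literature. For the likelihood problem one must also integrate across a continuum of thresholds and exclude cancellation for all parameter values at once.

This paper finds the leading error of the filtered estimator and the exact exponential ranges of $k$ in which it fails. It also gives a minimax lower bound for all methods of reproducing the clean-data fit, and a regularized filter with a matching rate. Section 2 states the problems, Section 3 treats the filtered estimator, and Section 4 gives the minimax bounds. Section 5 concludes, and all proofs are in the Mathematical Appendix.

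## 2 Mathematical models and research problems

Consider $k$ independent clusters of $n$ binary responses under the following assumptions.

**A1.** The success probabilities $p_i$ have a common density $g$. Given $p_i$, the responses $B_{i1},\dots,B_{in}$ are independent Bernoulli variables, with sum $s_i$. In the BBM, $g=g_0$ is the beta density with parameter $\theta^0=(\alpha,\beta)$.

**A2.** Independently for all responses, a zero is recorded as one with probability $\varepsilon_0$, and a one as zero with probability $\varepsilon_1$. The levels $\varepsilon_0,\varepsilon_1\in(0,1/6]$ are known and fixed. The recorded responses are $\tilde B_{ij}$, with sum $x_i$.

**A3.** The point $\theta^0$ is interior to a fixed rectangle $\Theta=[a_-,a_+]\times[b_-,b_+]\subset(0,\infty)^2$.

Put
$$\rho=1-\varepsilon_0-\varepsilon_1,\qquad \sigma^2=\frac{\varepsilon_0(1-\varepsilon_0)}{\rho^2},\qquad \gamma=\min(\alpha,\beta),\qquad Y_{ij}=\frac{\tilde B_{ij}-\varepsilon_0}{\rho}.$$
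Then $E\{Y_{ij}\mid B_{ij}\}=B_{ij}$, and $x_i\sim\mathrm{Bin}(n,\varepsilon_0+\rho p_i)$ given $p_i$. An asterisk marks the quantity obtained by interchanging zeros and ones, so that $\alpha\leftrightarrow\beta$, $\varepsilon_0\leftrightarrow\varepsilon_1$ and $x\leftrightarrow n-x$.

Let $\ell_\theta(s)$ be the beta-binomial log-probability of $s$ at $\theta=(a,b)$, and let $I(\theta)$ be the Fisher information matrix of the beta family. Let $W=(P\{x\mid s\})$ be the distortion matrix and $\hat P$ the empirical distribution of the $x_i$. The *filtered estimator* $\hat\theta=(\hat a,\hat b)$ and the unobservable *clean estimator* $\hat\theta_{cl}$ maximize over $\Theta$, respectively,
$$\hat L(\theta)=\sum_{s=0}^n(W^{-1}\hat P)_s\,\ell_\theta(s),\qquad L_{cl}(\theta)=\frac1k\sum_{i=1}^k\ell_\theta(s_i).$$

The filtered score is explicit. The function
$$Z_u(x_i)=\prod_{j=1}^n(1-uY_{ij})=\Big(1+\frac{u\varepsilon_0}{\rho}\Big)^{n-x_i}\Big(1-\frac u{u_0}\Big)^{x_i},\qquad u_0=\frac{\rho}{1-\varepsilon_0}<1,$$
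satisfies $E\{Z_u(x)\mid s\}=(1-u)^s$. With $\nu_a(du)=(1-u)^{a-1}du/u$, one has $\sum_{j<s}(a+j)^{-1}=\int_0^1(1-(1-u)^s)\,\nu_a(du)$. Writing a bar for the average over clusters, we obtain
$$\frac{\partial\hat L}{\partial a}=\int_0^1(1-\bar Z_u)\,\nu_a(du)-\sum_{j=0}^{n-1}\frac1{a+b+j}.\tag{1}$$
The derivative in $b$ is the same expression with $\bar Z_u^*$ and $\nu_b$. Two problems arise:

(i) Evaluation of the error of $\hat\theta$ under the BBM when both $n$ and $k$ grow.

(ii) Determination of the best accuracy with which any method can reproduce the clean-data fit when $g$ is only close to $g_0$.

## 3 The filtered estimator for growing group sizes

In this section $g=g_0$, $n\to\infty$ and $k=k(n)\to\infty$.

**Critical exponents.** Let $D(y\|z)$ be the Kullback–Leibler divergence between Bernoulli laws, and set
$$K(y)=D(y\|\varepsilon_0),\qquad \varphi(y)=(1-y)\ln\frac{1-\varepsilon_1}{\rho}+y\ln\frac{\varepsilon_1}{\rho}.$$
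The equation $\varphi(y)=K(y)$ has exactly one root $y^\circ$ in $(0,\varepsilon_0)$. Define
$$\kappa_1=K(y^\circ),\qquad \kappa_2=\ln(1+\sigma^2).\tag{2}$$
It is checked in the Appendix that always $0<\kappa_1<\kappa_2<1/3$.

**Samples below the first threshold.** Put $y_u=\varepsilon_0(1-u/u_0)$ and $\lambda=\max\{1,\ln(kn^{-\alpha/2})\}$. Define $\bar u\in(0,u_0)$ and the shift $\delta$ by
$$nK(y_{\bar u})=\lambda,\qquad \delta=\frac{\Gamma(\alpha+\beta)}{\alpha\,\Gamma(\beta)}\Big(\frac{1-\bar u}{n\bar u}\Big)^{\alpha}.\tag{3}$$

**Theorem 1** *Under A1–A3, if $\limsup(\ln k)/n<\min(\kappa_1,\kappa_1^*)$, then*
$$\hat\theta=\hat\theta_{cl}+I(\theta^0)^{-1}\binom{\delta}{\delta^*}+o_P\big(k^{-1/2}+\delta+\delta^*\big),\tag{4}$$
*and $\sqrt k(\hat\theta_{cl}-\theta^0)$ converges in law to $N(0,I(\theta^0)^{-1})$.*

Since $K(y_u)\sim\sigma^2u^2/2$ as $u\to0$, we have $\delta\asymp(n\lambda)^{-\alpha/2}$. For $\ln k=o(n)$, more precisely,
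$$\delta\sim\frac{\Gamma(\alpha+\beta)}{\alpha\,\Gamma(\beta)}\Big(\frac{\sigma^2}{2n\lambda}\Big)^{\alpha/2}.$$
In the range of Theorem 1 the error is therefore of order $k^{-1/2}+(n\ln k)^{-\gamma/2}$. The filter agrees with the clean estimator up to $o_P(k^{-1/2})$ if and only if $k=o((n\ln n)^\gamma)$.

Beyond this point, further clusters reduce the error only logarithmically. The shift appears although (1) is exactly unbiased, because unbiasedness relies on counts too rare to occur in the sample.

**Exponentially large samples.** When those counts start to occur, the estimator breaks down.

**Theorem 2** *Under A1–A3, let $(\ln k)/n\to\kappa\in[0,\infty)$.*

*(a) If $\kappa\in(\kappa_1,\kappa_2)\cup(\kappa_1^*,\kappa_2^*)$, then with probability tending to one $\hat L$ has no stationary point in $\Theta$. In particular, $\hat\theta$ lies on the boundary of $\Theta$ and is inconsistent.*

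*(b) If $\kappa\notin[\kappa_1,\kappa_2]\cup[\kappa_1^*,\kappa_2^*]$, then $\hat\theta\to\theta^0$ in probability.*

*(c) If $\kappa>\bar\kappa=\max(\kappa_2,\kappa_2^*)$, then $|\hat\theta-\theta^0|=k^{-1/2}\exp\{n\bar\kappa/2+o_P(n)\}$.*

The rectangle $\Theta$ is arbitrary, so no choice among the roots of the likelihood equations avoids (a). The failure intervals do not depend on $\alpha$ and $\beta$.

**Numerical illustration.** Table 1 evaluates (2). In its second row the intervals are disjoint, so consistency is lost and regained twice as $\kappa$ increases.

*Table 1: Intervals of $\kappa$ in which the filtered estimator is inconsistent (rounded).*

| $\varepsilon_0$ | $\varepsilon_1$ | $(\kappa_1,\kappa_2)$ | $(\kappa_1^*,\kappa_2^*)$ |
|---|---|---|---|
| 0.10 | 0.10 | (0.022, 0.132) | (0.022, 0.132) |
| 0.10 | 0.01 | (0.088, 0.108) | (0.0023, 0.0124) |

These results concern long records. They do not conflict with consistency for fixed $n$, or with the simulations of Pashkevich and Kharin (2004), in which $n\varepsilon_0$ is small.

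## 4 Minimax recovery of the clean-data fit

If the BBM is exact, these failures can be avoided. The first two moments of $p$ have unbiased estimators that are bounded uniformly in $n$, so the corrected moment estimator has error $O_P(k^{-1/2})$. For other mixing laws, however, the moment method has a different limit from the clean ML fit. The quantity recovered by the filter is
$$\theta_n(g)=\arg\max_{\theta\in\Theta}E_g\ell_\theta(s).$$

Consider the class $\mathcal G$ of densities with $|g-g_0|\le\eta g_0$. Here $\eta\in(0,1/2]$ is fixed and small enough that, for large $n$, all $\theta_n(g)$ are interior to $\Theta$ (see the Appendix). Put
$$r_t(n,k)=k^{-1/2}+(n\ln^3k)^{-\gamma/2}\exp\big\{-t\sqrt{(\ln^3k)/n}\big\}.$$

**Lower bound for all estimators.**

**Theorem 3** *Under A1–A3, there are $c,C,n_0>0$ such that, for $n\ge n_0$ and $3\le k\le e^{n/3}$, every estimator $\check\theta$ based on the recorded responses satisfies*
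$$\sup_{g\in\mathcal G}E_g|\check\theta-\theta_n(g)|\ge c\,r_C(n,k).$$

**A regularized filter.** For one cluster, let $U_j$ be the average of $\prod_{l\in A}(1-Y_l)$ over all $j$-element sets $A$ of trials. It is a function of $x$ and is unbiased for $(1-p)^j$. Put
$$d=\lceil(\ln k)/100\rceil,\qquad m=\lfloor\sqrt{n/d}\rfloor.$$
Fix an infinitely differentiable even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. With $T_l$ the Chebyshev polynomials, define
$$Q_N(w)=\sum_{|l|\le d}\chi(l/d)\,4^{-N}\binom{2N}{N+l}T_{|l|}(2w-1)=\sum_{l=0}^dq_{Nl}w^l.$$
This is a smoothed version of the approximation to $w^N$ of Newman and Rivlin (1976).

For $j\le2md$ let $\tilde U_j=U_j$. For $j>2md$ write $j=r+mN$ with $md\le r<md+m$, and let $\tilde U_j=\sum_lq_{Nl}U_{r+ml}$. Finally, set
$$\tilde Z_u=Z_u\quad(u\le n^{-1/2}),\qquad \tilde Z_u=\sum_{j=0}^n\binom nju^j(1-u)^{n-j}\tilde U_j\quad(u>n^{-1/2}).$$
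Replacing $Z_u,Z_u^*$ by $\tilde Z_u,\tilde Z_u^*$ in the filtered score gives the gradient of a new criterion. Let $\tilde\theta$ maximize it over $\Theta$. The construction uses neither $\theta^0$ nor $\eta$.

**Theorem 4** *Under A1–A3, there are $c,C,n_0>0$ such that, for $n\ge n_0$ and $3\le k\le e^{n/3}$,*
$$\sup_{g\in\mathcal G}E_g|\tilde\theta-\theta_n(g)|\le C\,r_c(n,k).$$

For $(n\ln^3n)^\gamma\le k\le\exp(n^{1/3})$, the minimax risk is thus of order $(n\ln^3k)^{-\gamma/2}$. In this range the error in Theorem 1 can be improved, uniformly over $\mathcal G$, by a factor of order $(\ln k)^\gamma$ and by no more. For $\ln k=o(n)$, the rate $k^{-1/2}$ is attainable over $\mathcal G$ if and only if $k=O((n\ln^3n)^\gamma)$.

The regularized filter remains consistent throughout the failure intervals of Theorem 2. The exponential factor in $r_t$ has the form known from population recovery, and Theorem 3 shows that it already arises in the small class $\mathcal G$.

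## 5 Conclusion

For long records, filtering followed by maximum likelihood is fully efficient up to about $(n\ln n)^\gamma$ clusters. It then improves only logarithmically, fails in explicit exponential ranges, and finally returns with an exponentially inflated error. Regularization removes the failures. The logarithmic slowdown for $\ln k\le n^{1/3}$ is unavoidable for any method that must reproduce the clean-data fit over $\mathcal G$.

The endpoints of the failure intervals, the sharp constant in the exponent of $r_t$, and the beta-logistic model are not treated here.

## Mathematical Appendix

**Basic notation.** The positive constants $c,C$ do not depend on $n$, $k$, $\theta\in\Theta$ or $g$, and may change between lines. The group size $n$ is taken large, and $\psi$ is the digamma function. Only the first coordinate of the score is treated, since the second follows by symmetry. Put $\nu=\nu_{a_-}$, so that $\nu_a\le\nu$ on $[a_-,a_+]$, and
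$$M(u)=EZ_u=E(1-up)^n,\qquad \Delta(a)=\frac{\partial(\hat L-L_{cl})}{\partial a}=\int_0^1\big(\overline{(1-u)^{s}}-\bar Z_u\big)\,\nu_a(du).$$
For $g\le2g_0$ we have $Ee^{-tp}\le C\min(1,t^{-\alpha})$. For $g=g_0$, the substitution $p=t/(nu)$ gives
$$M(u)=(1+o(1))\frac{\Gamma(\alpha+\beta)}{\Gamma(\beta)}(nu)^{-\alpha}\quad\text{uniformly in }n^{-1/2}\le u\le1.\tag{5}$$

For $u\le u_0$, the function $Z_u$ is the likelihood ratio of $\mathrm{Bin}(n,y_u)$ to $\mathrm{Bin}(n,\varepsilon_0)$. It is nonnegative and nonincreasing, and its formula extends it to real arguments. In particular,
$$E\int_{n^{-1/2}}^{u_0}|\bar Z_u|\,d\nu\le\int_{n^{-1/2}}^1M\,d\nu\le Cn^{-\alpha/2}.\tag{6}$$
For $u_0\le u\le1$, we have $|Z_u(x)|\le z_x:=|Z_1(x)|=e^{n\varphi(x/n)}$, and $z_x$ decreases in $x$.

**The critical exponents.** The function $\varphi-K$ is strictly concave. At zero it equals $\ln(1+\varepsilon_0\varepsilon_1/\rho)>0$. At $\varepsilon_0$ it equals $\varphi(\varepsilon_0)\le\varepsilon_0(1+t+\ln t)<0$, where $t=\varepsilon_1/\rho\le1/4$. Hence $y^\circ$ exists and is unique.

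For $j=1,2$, the maximizer $\zeta_j$ of $j\varphi-K$ has odds $\frac{\varepsilon_0}{1-\varepsilon_0}\big(\frac{\varepsilon_1}{1-\varepsilon_1}\big)^j$, so $0<\zeta_2<\zeta_1<y^\circ$. For $F=2\varphi-K$,
$$\kappa_1=F(y^\circ)<F(\zeta_2)=\ln\frac{(1-\varepsilon_0)(1-\varepsilon_1)^2+\varepsilon_0\varepsilon_1^2}{\rho^2}=\kappa_2.$$
Also $\varepsilon_0/(1-\varepsilon_0)\le\sigma^2\le5/16$, which gives $K(0)\le\kappa_2<1/3$.

**Lemma 1** *The following hold uniformly in $g\le2g_0$ as $n\to\infty$.*

*(a) For each $\theta$, $\nabla\ell_\theta(s)$ converges in $L^2$ to the score of the beta family at $p$. Also $E\sup_\Theta|\nabla^2\ell_\theta(s)+I(\theta)|\to0$.*

*(b) $\displaystyle E\sup_a\Big|\Delta(a)-\int_{n^{-1/2}}^1(M(u)-\bar Z_u)\,\nu_a(du)\Big|=o(k^{-1/2})$.*

*Proof.* (a) We have $\partial\ell_\theta/\partial a=\psi(a+s)-\psi(a+b+n)-\psi(a)+\psi(a+b)$. The difference of the first two terms tends to $\ln p$ in probability. Its absolute value is at most
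$$C+|\ln p|+\ln_+\frac{(n+1)p}{1+s}.$$
This is bounded in $L^4$ because $E\{(n+1)p/(1+s)\}\le1$, so the convergence holds in $L^2$. The Hessian differs from $-I(\theta)$ by $O((1+s)^{-1}+(1+n-s)^{-1})$.

(b) Let $\mu_2=E\{Y^2\mid p\}\in[p,2]$ and $\alpha'=\min(\alpha,1)$. For $u\le n^{-1/2}$, the centred variable $Z_u-(1-u)^s$ has variance
$$E\{(1-2up+u^2\mu_2)^n-(1-2up+u^2p)^n\}\le Cnu^2(nu)^{-\alpha'}.$$
The $\nu$-integral of its standard deviation over this range is $O(n^{-\alpha'/4})$. For $u>n^{-1/2}$, the standard deviation of $(1-u)^s$ is at most $M(u)^{1/2}$, whose $\nu$-integral is $O(n^{-\alpha/4})$. Averaging over clusters multiplies both bounds by $k^{-1/2}$. ∎

If $L_1$ is strongly concave on $\Theta$ and $\theta_j$ maximizes $L_j$, comparison of the values at $\theta_1$ and $\theta_2$ gives
$$|\theta_1-\theta_2|\le C\sup_\Theta|\nabla L_1-\nabla L_2|.\tag{7}$$
By Lemma 1(a), the functions $E_g\ell_\theta(s)$ are uniformly strongly concave and have bounded Hessians. Hence $|\theta_n(g)-\theta^0|\le C\eta$ on $\mathcal G$, as required in Section 4.

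Under $g_0$, Lemma 1(a) shows that $\nabla^2L_{cl}\to-I$ uniformly in probability, and that $\sqrt k\,\nabla L_{cl}(\theta^0)$ converges in law to $N(0,I(\theta^0))$. This proves the stated limit for $\hat\theta_{cl}$. If also $\sup|\Delta|+\sup|\Delta^*|\to0$ in probability, then (7) makes $\hat\theta$ consistent. The two score equations then yield
$$\hat\theta-\hat\theta_{cl}=\big(I(\theta^0)^{-1}+o_P(1)\big)\binom{\Delta(\hat a)}{\Delta^*(\hat b)}.\tag{8}$$

**Lemma 2** *Let $g=g_0$, $k\to\infty$ and $\limsup(\ln k)/n<\kappa_1$. Then $\sup_a|\Delta(a)|\to0$ in probability. Moreover, $\Delta(a_n)=\delta+o_P(\delta+k^{-1/2})$ whenever $a_n\to\alpha$ in probability.*

*Proof. Step 1: the range $u\ge u_0$.* For $v<u_0$ we have $Z_v(ny_v)=e^{nK(y_v)}$, so Markov's inequality gives
$$P\{x\le ny_v\}\le M(v)e^{-nK(y_v)}.\tag{9}$$
Fix $y=y_v\in(y^\circ,\varepsilon_0)$ with $K(y)>\limsup(\ln k)/n$. By (9), all $x_i$ exceed $ny$ with probability tending to one. Since $y>\zeta_1$, the ratio $z_x/Z_v(x)$ decreases in $x$. Therefore
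$$E\,z_x1\{x>ny\}\le M(v)e^{n(\varphi(y)-K(y))}\le e^{-cn}.$$
It follows that $\int_{u_0}^1|\bar Z_u|\,d\nu=O_P(e^{-cn})$. This is $o_P(\delta)$, because $\delta\ge cn^{-\alpha}$.

If $k\le n^{3\alpha/4}$, then $\delta$ and both quantities in (6) are $O(n^{-\alpha/2})=o(k^{-1/2})$, and Lemma 1(b) finishes the proof. Passing to subsequences, we may now assume that $k>n^{3\alpha/4}$, so that $\lambda\to\infty$.

*Step 2: the range $u<u_0$.* Now define $v$ by $nK(y_v)=\lambda-\frac{\alpha-1}2\ln\lambda$. The function $u\mapsto K(y_u)$ is convex and comparable to $u^2$. Hence $v\sim\bar u\asymp\sqrt{\lambda/n}$, and (5) gives
$$M(v)\asymp\delta,\qquad \pi_n:=kM(v)e^{-nK(y_v)}\asymp\lambda^{-1/2}.$$
Put $t=ny_v$ and $Z'_u=Z_u1\{x>t\}$. By (9), $\bar Z_u=\bar Z_u'$ for all $u$, with probability at least $1-\pi_n$. Pinsker's inequality gives
$$Z_u(t)/Z_v(t)=e^{-nD(y_v\|y_u)}\le e(u):=e^{-cn(u-v)^2}.$$
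The ratio $Z_u(x)/Z_v(x)$ decreases in $x$ for $u\ge v$ and increases for $u\le v$. Consequently,
$$EZ'_u\le M(v)e(u)\quad(u\ge v),\qquad 0\le M(u)-EZ'_u\le M(v)e(u)\quad(u\le v).$$
For $u\le v$, we also have
$$k^{-1}E(Z_u')^2\le k^{-1}M(u)Z_u(t)\le M(u)M(v)e(u)/\pi_n.$$
Thus, on $[n^{-1/2},u_0)$,
$$E\big|\bar Z'_u-M(u)1\{u\le v\}\big|\le C\delta\lambda^{1/4}\max(1,v/u)^{\alpha/2}e(u)^{1/2}.$$
The $\nu$-integral of the right side is $O(\delta\lambda^{-1/4})$ over $u\ge v/2$, and $O(\delta\lambda^Ce^{-c\lambda})$ over $u<v/2$. Together with Step 1 and Lemma 1(b), this gives, uniformly in $a$,
$$\Delta(a)=\int_v^1M\,d\nu_a+o_P(\delta+k^{-1/2}).$$
The integral and its derivative in $a$ are $O(\delta)$. At $a=\alpha$ the integral is $(1+o(1))\delta$, by (5) and the identity
$$\int_v^1u^{-\alpha-1}(1-u)^{\alpha-1}du=\frac1\alpha\Big(\frac{1-v}v\Big)^\alpha.\qquad∎$$

**Proof of Theorem 1.** Apply Lemma 2 to both coordinates and substitute in (8). ∎

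**Lemma 3** *Let $g=g_0$, $(\ln k)/n\to\kappa$ and $R_a(x)=\int_{u_0}^1Z_u(x)\,\nu_a(du)$.*

*(a) If $\kappa_1<\kappa<\kappa_2$, then $\inf_a|\bar R_a|\ge e^{cn}$ with probability tending to one.*

*(b) If $\kappa>\kappa_2$, then both $\inf_a|\Delta(a)|$ and $\sup_a|\Delta(a)|$ equal $k^{-1/2}\exp\{n\kappa_2/2+o_P(n)\}$.*

*Proof.* Steps 1–4 prove (a).

*Step 1: truncation and scale.* Let $P_x$ be the probability of the count $x$. For $x\le n\varepsilon_0$,
$$n^{-C}e^{-nK(x/n)}\le P_x\le e^{-nK(x/n)},\tag{10}$$
where the lower bound comes from the event $p\le1/n$. There is also a constant $\varrho>1$ such that $P_{x+1}\ge\varrho P_x$ for $x\le ny^\circ$, since this holds for every $\mathrm{Bin}(n,q)$ with $q\ge\varepsilon_0$.

Choose $y\in(0,y^\circ)$ with $K(y)<\kappa<F(y)$. If $K(\zeta_2)<\kappa$, take $y=\zeta_2$. Otherwise take $y$ slightly above the root of $K=\kappa$ in $[\zeta_2,y^\circ)$, at which $F>K$.

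Define
$$x_1=\min\{x:kP_x\ge1\},\qquad h=\lfloor\ln\ln n\rfloor,\qquad m=\max(0,x_1-h).$$
By (10), $x_1\le\lceil ny\rceil$. The probability that any count falls below $m$ is at most $C\varrho^{-h}\to0$. Put
$$V(x)=(-1)^xz_x1\{x\ge m\},\qquad v_x=z_x\sqrt{kP_x},\qquad S^2=\sum_{x\ge m}v_x^2.$$
The term $x=\lceil ny\rceil$ shows that $S\ge ke^{cn}$.

Let $x_0=\max(m,n\zeta_2)\le ny^\circ$. The point $x_0/n$ maximizes $F$ on $[m/n,\varepsilon_0]$, and $F''\le-4$. For $x>n\varepsilon_0$ we have $v_x^2\le ke^{nF(\varepsilon_0)}$. With (10), these facts give
$$v_x\le n^Ce^{-n^{0.2}}S\qquad\text{for }x\ge m,\ |x-x_0|>n^{0.6}.\tag{11}$$

*Step 2: dependence on $a$.* With $t=1-u$ and $t_0=1-u_0$,
$$R_a(x)=(-1)^xz_x\int_0^{t_0}t^{a-1}\Big(1-\frac{t\varepsilon_0}{1-\varepsilon_1}\Big)^{n-x}\Big(1-\frac t{t_0}\Big)^x\frac{dt}{1-t}.$$
Let $\Lambda_x=(n-x)\varepsilon_0/(1-\varepsilon_1)+x/t_0\asymp n$. The product of the two bracketed powers is at most $e^{-\Lambda_xt}$, and is at least $e^{-\Lambda_xt}(1-Cnt^2)$ for $t\le t_0/2$. The integral therefore equals $\Gamma(a)\Lambda_x^{-a}(1+O(1/n))$, uniformly in $x$ and in $a$ on compact sets. Set $G_a=\Gamma(a)\Lambda_{x_0}^{-a}\asymp n^{-a}$. For $x\ge m$,
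$$R_a(x)=G_aV(x)(1+e_a(x)),\qquad |e_a(x)|\le C(1+|x-x_0|)/n.\tag{12}$$
Let $N_x$ be the number of clusters with count $x$. Since $E|N_x-kP_x|\le\sqrt{kP_x}$, the Cauchy–Schwarz inequality and (11) give
$$E\sup_a\Big|\sum_{x\ge m}V(x)e_a(x)(N_x-kP_x)\Big|\le Cn^{-0.1}S.\tag{13}$$

*Step 3: the truncated mean.* Put $\mu_a=kE\{R_a(x)1\{x\ge m\}\}/G_a$. We claim that there is a nonrandom $\mu$ with
$$\sup_a|\mu_a-\mu|\le Cn^{-0.1}S.\tag{14}$$
If $m=0$, then $|\mu_a|\le kn^C$, and $\mu=0$ works.

Suppose that $m>0$. For $u\ge u_0$ and $q=\varepsilon_0+\rho p$, write $A=q(1-u/u_0)$ and $B=(1-q)(1+u\varepsilon_0/\rho)$. Since $A+B=1-up\ge0$, the ratio $\omega=-A/B$ lies in $[0,1]$. It is Lipschitz in $u$, uniformly in $p$. Taylor's formula gives
$$\sum_{x\ge m}\binom nxA^xB^{n-x}=\binom nmA^mB^{n-m}\cdot m\int_0^1(1-t)^{m-1}(1-\omega t)^{n-m}dt.$$
The last factor lies in $[0,1]$, and its derivative in $\omega$ is at most $n/m$ in absolute value. Averaging over $p$ yields
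$$E\,Z_u1\{x\ge m\}=Z_u(m)P_mH(u),\qquad 0\le H\le1,\qquad |H(u)-H(1)|\le C(1-u)n/m.$$
Integrate this identity, using (12) and $|R_{a+1}(m)|\le Cz_mn^{-a-1}$. The result is
$$\mu_a=kP_mV(m)\Big[H(1)+O\Big(\frac{1+|m-x_0|}n+\frac1m\Big)\Big].$$
Since $kP_m<1$, we have $kP_mz_m\le v_m\le S$. If $|m-x_0|\le n^{0.6}$, the $O$-term is $O(n^{-0.4})$. Otherwise (11) applies to $v_m$. In both cases (14) holds with $\mu=kP_mV(m)H(1)$.

Combining (12)–(14), uniformly in $a$,
$$k\bar R_a/G_a=k\bar V-kEV+\mu+O_P(n^{-0.1}S).\tag{15}$$

*Step 4: absence of cancellation.* Esseen's (1968) concentration inequality states that, for independent copies $V_1,\dots,V_k,V'$ of $V$ and any $\tau>0$,
$$\sup_zP\Big\{\Big|\sum_iV_i-z\Big|\le\tau\Big\}\le C\big[kE\min\{1,(V-V')^2/\tau^2\}\big]^{-1/2}.$$
Take $\tau=n^{-0.05}S$. We have $P\{|V'|\le1\}\ge P\{x\ge n\varepsilon_0\}\to1$ and $k/\tau^2\to0$. The right side therefore tends to zero provided that $kE\min(1,V^2/\tau^2)\to\infty$. There are two cases.

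- If $z_m\le n^{0.025}\tau$, this quantity is at least $S^2/(n^{0.05}\tau^2)=n^{0.05}$.
- Otherwise $z_{x_1+h}\ge z_m(\varepsilon_1/(1-\varepsilon_1))^{2h}\ge\tau$, and the quantity is at least $kP_{x_1+h}\ge\varrho^h$.

By (15), with probability tending to one, $|\bar R_a|\ge G_a\tau/(2k)\ge e^{cn}$ for all $a$. This proves (a).

*Step 5: proof of (b).* Now $\kappa>K(0)$, so $x_1=m=0$, $x_0=n\zeta_2$ and $S^2=ke^{n\kappa_2+O(\ln n)}$. Relations (11)–(13) and the concentration bound of Step 4 hold unchanged. Applied to the centred sum, they give
$$\inf_a|\bar R_a-ER_a|\ge n^{-C}k^{-1/2}e^{n\kappa_2/2}$$
with probability tending to one.

The count $x$ is stochastically larger than $\mathrm{Bin}(n,\varepsilon_0)$. Hence $EZ_u^2\le Ez_x^2\le e^{n\kappa_2}$ for $u\ge u_0$, which gives the corresponding upper bound. Likewise $EZ_u^2\le(1+u_0^2\sigma^2)^n$ for $u\le u_0$, so the range $[n^{-1/2},u_0]$ contributes exponentially less. Lemma 1(b) completes the proof. ∎

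**Proof of Theorem 2.** By Lemma 1 and (6), $\partial\hat L/\partial a=-\bar R_a+O_P(1)$ uniformly on $\Theta$. Lemma 3(a), or its mirror image, gives (a). Under the hypothesis of (b), Lemma 2 or Lemma 3(b) applies to each coordinate, and (7) gives consistency. Part (c) follows from Lemma 3(b) and (8). ∎

**Proof of Theorem 3.** We use Le Cam's two-point method with matched moments, a device due to Lepski, Nemirovski and Spokoiny (1999). Let $\dot\ell$ denote $\partial\ell_\theta(s)/\partial a$ at $\theta^0$. Since $\theta_n(g_0)=\theta^0$ and the Hessians are bounded,
$$|\theta_n(g_1)-\theta_n(g_0)|\ge c\,|E_{g_1}\dot\ell|\qquad(g_1\in\mathcal G).\tag{16}$$
It suffices to make (16) large while the total variation distance between the two samples stays below $1/2$.

*The parametric term.* Take $g_1=g_0\cdot(1+ck^{-1/2}(p-E_{g_0}p))$. Its $\chi^2$-divergence from $g_0$ is at most $c^2/k$. By Lemma 1(a), $\mathrm{Cov}(p,\dot\ell)\to\mathrm{Cov}(p,\ln p)>0$. This gives the lower bound $ck^{-1/2}$.

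*The second perturbation.* By symmetry, assume that $\gamma=\alpha$. Put
$$N=\lceil\ln k\rceil+1,\qquad A=e^{-3/2}\sigma\sqrt{N/n},\qquad \tau=\frac A{2(1+N^2)},\qquad \omega_j=\binom{2N}{N+j}\Big/\binom{2N}N.$$
Then $N\le n/2$, $A\le1/2$ and $\tau\asymp(n\ln^3k)^{-1/2}$. Define
$$f(p)=\frac1p\sum_{|j|\le N}(-1)^j\omega_j\,1\Big\{\tau\le\frac p{1+j^2}\le2\tau\Big\}.$$
This function is supported on $[\tau,A]$. The contributing indices of each sign form an interval on which $\omega_j$ is monotone, so $|f(p)|\le2/p$. For any continuous $G$,
$$\int Gf\,dp=\int_\tau^{2\tau}\sum_{|j|\le N}(-1)^j\omega_jG(t(1+j^2))\,\frac{dt}t.\tag{17}$$
The sum is a finite difference of order $2N$ in $j$. Hence $f$ annihilates all polynomials of degree below $N$. Also $\tau^\alpha|f|\le2p^{\alpha-1}\le Cg_0$ on $[\tau,A]$. Thus $g_1=g_0+c\tau^\alpha f$ belongs to $\mathcal G$ for a small $c$.

*Closeness of the samples.* Relative to $p=0$, the likelihood of one recorded cluster is
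$$\prod_j(1+pY_j/\sigma^2)=\sum_l(p/\sigma^2)^le_l(Y),$$
where the elementary symmetric polynomial $e_l(Y)$ has $L^2$-norm $\sigma^l\binom nl^{1/2}$ under $p=0$. The $L^1$-distance between the two laws of one cluster is therefore at most
$$\|g_1-g_0\|_1\sum_{l\ge N}(A/\sigma)^l(en/l)^{l/2}\le\eta\sum_{l\ge N}e^{-l}\le e^{-N}.$$
For $k$ clusters the total variation distance is below $1/2$.

*Separation of the targets.* By (17),
$$E_{g_1}\dot\ell=-c\tau^\alpha\int_0^1\int_\tau^{2\tau}\Phi(ut)\,\frac{dt}t\,\nu_\alpha(du),\qquad \Phi(z)=\sum_{|j|\le N}(-1)^j\omega_j(1-z(1+j^2))^n.$$
The sum $\sum_j(-1)^j\omega_jG(j^2)$ equals $(-1)^NN!^2$ times the divided difference of $G$ at $0,1,4,\dots,N^2$. By the Hermite–Genocchi formula, it equals $(-1)^NN!\,EG^{(N)}(\xi)$ for a random variable $\xi\in[0,N^2]$ whose law does not depend on $G$.

Let $n'=(n-N)/(1-A)$ and $w=n'z$, where $0<z\le2\tau$. Using $1-y\ge e^{-y/(1-A)}$ on $[0,A]$, we get
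$$\Phi(z)\ge N!\,((n-N)z)^N\,Ee^{-w(1+\xi)}=(1-A)^Ne^{-w}\vartheta_N(w),$$
where $\vartheta_N(w)=\sum_{|j|\le N}(-1)^j\omega_je^{-wj^2}$.

By partial fractions, $\vartheta_N$ is the distribution function of $\sum_{j=1}^N\mathcal E_j/j^2$, with independent standard exponential $\mathcal E_j$. It thus decreases in $N$. Jacobi's transformation gives, for $w\le1$,
$$\vartheta_N(w)\ge\sum_{j\in\mathbb Z}(-1)^je^{-wj^2}=\sqrt{\pi/w}\sum_{j\in\mathbb Z}e^{-\pi^2(j+1/2)^2/w}\ge e^{-\pi^2/(4w)}.$$

In particular $\Phi\ge0$ on the whole domain of integration. Put $w_0=\min(1,n'\tau)$ and keep only $u\in[w_0/(4n'\tau),\,w_0/(2n'\tau)]$. This interval has $\nu_\alpha$-measure at least $c$, and on it $n'ut\in[w_0/4,w_0]$. Therefore
$$|E_{g_1}\dot\ell|\ge c\tau^\alpha\exp\{-2AN-\pi^2/w_0\}.$$
Both $AN$ and $1/(n'\tau)$ are $O(\sqrt{(\ln^3k)/n})$, so (16) finishes the proof. ∎

**Proof of Theorem 4.** Let $m,d$ be as in Section 4 and put $J=md^2\asymp\sqrt{n\ln^3k}$. All indices of the $U_j$ that are used are at most $3md\le3\sqrt{nd}\le n$.

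By (7), it suffices to bound the expected supremum of the difference between the regularized score and $E_g\nabla\ell_\theta(s)$. The clean score deviates from its mean by $O(k^{-1/2})$ in this sense, because $\psi(a_-+s)$ has bounded variance and $\psi'(a+s)$ is bounded. By the proof of Lemma 1(b), it remains to bound
$$k^{-1/2}\int_{n^{-1/2}}^1\|\tilde Z_u\|_2\,d\nu+\int_{n^{-1/2}}^1|E\tilde Z_u-M(u)|\,d\nu.\tag{18}$$

*The variance term.* The overlap of two random $j$-subsets is hypergeometric. Its convex moments are at most those of $\mathrm{Bin}(j,j/n)$ (Hoeffding 1963, Theorem 4). Since $E\{(1-Y)^2\mid p\}\le2$,
$$E\{U_j^2\mid p\}\le\big((1-j/n)(1-p)^2+2j/n\big)^j\le e^{-jp+2j^2/n}.$$
The absolute coefficients of $T_l(2w-1)$ sum to $T_l(3)\le6^l$, so $\sum_l|q_{Nl}|\le6^d$. As $md\ge\sqrt n/2$,
$$\|\tilde U_j\|_2\le C\,6^de^{9d}\min(1+j,\sqrt n)^{-\alpha/2}.$$
For $u>n^{-1/2}$ we have $P\{\mathrm{Bin}(n,u)<\sqrt n/2\}\le e^{-\sqrt n/8}$. The first term of (18) is thus at most $Ck^{-1/2+1/9}n^{-\alpha/4}\ln n$.

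If $k\le n^{2\alpha}$, this is $O(k^{-1/2})$. Otherwise it is at most
$$Ck^{-1/6}n^{-\alpha/2}\le CJ^{-\alpha}k^{-1/12}\le CJ^{-\alpha}e^{-cJ/n},$$
where the last step uses $\ln k\le n$.

*The bias term.* Write $w=(1-p)^m=\cos^2(\phi/2)$ with $\phi\in[0,\pi]$. Then
$$w^N=\sum_l4^{-N}\binom{2N}{N+l}e^{il\phi}\le e^{-N\phi^2/4}.$$
The binomial tail bound gives
$$|w^N-Q_N(w)|\le2e^{-d^2/(4N)}.\tag{19}$$
As a function of $\phi$, $Q_N$ is the periodic convolution of $w^N$ with $\sum_l\chi(l/d)e^{il\phi}$. By Poisson summation, this kernel is at most $C_Rd(1+d|\phi|)^{-R}$ in absolute value on $[-\pi,\pi]$, for every $R$. Hence, for every $R$,
$$|Q_N(w)|\le C_R\min(1,d/\sqrt N)\big(1+\min(d^2,N)\phi^2\big)^{-R}.\tag{20}$$

Let $j=r+mN>2md$, so that $mN\le j\le3mN$. We have $\phi^2\ge1-w\ge c\min(1,mp)$ and $(1-p)^r\le e^{-mp}$. For $t\ge1$ and $R>\alpha$, it follows that
$$E\,(1-p)^r(1+t\phi^2)^{-R}\le CE(1+mtp)^{-R}\le C(mt)^{-\alpha}.\tag{21}$$
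The bias of $\tilde U_j$ is at most $b_j=E(1-p)^r|w^N-Q_N(w)|$.

- If $N\le d^2$, take the geometric mean of (19) and the bound on $|w^N-Q_N|$ implied by (20). Then (21) gives $b_j\le Cj^{-\alpha}e^{-J/(8j)}$.
- If $N>d^2$, then (20) and (21) give $b_j\le Cj^{-\alpha}+C(J/j)^{1/2}J^{-\alpha}$.

In both cases, with $\zeta=\min(\alpha,1/2)$,
$$b_j\le CJ^{-\alpha}e^{-J/(18n)}\,(J/j)^\zeta e^{-J/(18j)}.$$
For $j\le2md$ there is no bias. The weight of $b_j$ in (18) is at most
$$\binom njB(j,n-j+a_-)\le\frac Cj\Big(\frac{n-j+1}n\Big)^{a_--1}.$$
These weights are at most $C/j$ for $j\le n/2$ and have a bounded sum over $j>n/2$. The factor $(J/j)^\zeta e^{-J/(18j)}$ is bounded, and so is its sum against $1/j$. The second term of (18) is therefore at most $CJ^{-\alpha}e^{-J/(18n)}$. Adding the bound for the other coordinate proves the theorem. ∎
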